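# A short proof of the sharp lower bound on the least singular value of a heavy-tailed random matrix

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $\mathbf X$ be a $p\times n$ matrix, $n>p$, whose columns are independent copies of an isotropic random vector $X$. Suppose that $\mathbb P(|(X,v)|>t)\le C^{\alpha/2}/t^{2+\alpha}$ for all $t>0$ and all unit vectors $v$, where $C\ge1$ and $\alpha\in(0,2]$. We give a short, self-contained proof of Yaskov's lower bound on the least singular value of $\mathbf X^\top/\sqrt n$, with the same probability $1-e^{-p}$ and with the constant 13 in place of 14. The proof averages a parallelogram inequality over a ball. We also reprove, by means of explicit test vectors, his matching asymptotic upper bound for small $p/n$ and heavy-tailed scalar multiples of vectors with i.i.d. entries.

**Keywords:** Random matrices; Least singular value; Heavy tails.

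**AMS MSC 2010:** 60B20.

## 1 Introduction

This note gives an elementary proof of the sharp lower bound, due to Yaskov [14], on the least singular value of a matrix with independent heavy-tailed isotropic rows.

Throughout, $X$ is a random vector in $\mathbb R^p$ with $\mathbb EXX^\top=I_p$, and $\mathbf X$ is the $p\times n$ matrix whose columns $X_1,\dots,X_n$ are independent copies of $X$. We write $s_p$ for the least singular value of $n^{-1/2}\mathbf X^\top$, and $|\cdot|$ for the Euclidean norm.

If the entries of $\mathbf X$ are i.i.d. copies of a fixed centred variable with unit variance and finite fourth moment, then $s_p\to1-\sqrt y$ almost surely as $p/n\to y\in(0,1)$. This is the Bai–Yin theorem [2]. Tikhomirov [11] removed the fourth moment assumption. When the coordinates of $X$ are dependent, the rate in $y$ can be worse. Consider the condition

$$
\mathbb P(|(X,v)|>t)\le \frac{C^{\alpha/2}}{t^{2+\alpha}}\qquad\text{for all } t>0 \text{ and } |v|=1, \tag{1.1}
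$$

where $\alpha\in(0,2]$. Srivastava and Vershynin [10] obtained a power of $y$ under $2+\alpha$ moments. Koltchinskii and Mendelson [5] used VC theory to obtain the optimal rate under (1.1) up to a logarithmic factor, and Yaskov [14] found the optimal rate. His lower bound is deduced from Theorem 2.1 of [13]. That theorem is proved by the barrier method of [10], which follows a resolvent through $n$ rank-one updates and then requires moment estimates for the barrier shifts and a martingale inequality.

The proof below replaces all of this by two scalar inequalities, Jensen's inequality and a single use of Markov's inequality. It uses no resolvents, nets or results on empirical processes.

Averaging an exponential moment over the direction $v$ is the PAC-Bayesian idea of Audibert and Catoni [1]. Oliveira [8] applied it to the least eigenvalue under four moments, and Mourtada [7] did so under a small-ball condition. The closest work to ours is that of Zhivotovskiy [15], who uses uniform measures on nested balls for sub-Gaussian rows (his Proposition 2) and Gaussian averaging for the lower tail under four moments (his Proposition 4). Averaged truncations of $(X,v)^2$ also appear in Catoni and Giulini [3] and in Oliveira and Rico [9]. What we add is the use of inequality (3.2) below. It bounds the error caused by averaging in terms of the *same* truncated process near the origin. One exponential moment then controls everything, and $|X|$ never has to be truncated or estimated.

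Section 2 states the two theorems and Section 3 proves them. Two lemmas are proved in the Appendix (Section 4).

## 2 Main results

For $C>0$, $\alpha\in(0,2]$ and $y\in(0,1)$, put

$$
\delta=\delta(y)=\begin{cases}K_\alpha(Cy)^{\alpha/(2+\alpha)}, & \alpha\in(0,2),\\[2pt] \sqrt{CyL}, & \alpha=2,\end{cases}
$$

where $K_\alpha=(\alpha(1-\alpha/2))^{-2/(2+\alpha)}$ and $L=\max\{1,\log(C/y)\}$. The first result contains all three cases of Theorem 2.1 in [14], where the constant is 14.

**Theorem 2.1.** *Let $n>p\ge1$ and $y=p/n$. If $X$ is isotropic and satisfies (1.1) with $C\ge1$ and $\alpha\in(0,2]$, then*

$$
\mathbb P\big(s_p\ge 1-13\,\delta(y)\big)\ge1-e^{-p}.
$$

The second result is Theorem 2.2 of [14]. It concerns the vectors

$$
X=\eta\,(z_1,\dots,z_p)^\top, \tag{2.1}
$$

where $\eta,z_1,z_2,\dots$ are independent, $\mathbb E\eta^2=1$, and the $z_i$ are copies of a variable $z$ with $\mathbb Ez=0$ and $\mathbb Ez^2=1$. The laws of $\eta$ and $z$ do not depend on $p$.

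**Theorem 2.2.** *Let $X$ be given by (2.1). Suppose that, for some $C>0$ and $\alpha\in(0,2]$,*

$$
\mathbb P(|\eta|>t)\ge \frac{C^{\alpha/2}}{t^{2+\alpha}}\qquad\text{for all sufficiently large } t. \tag{2.2}
$$

*If $y>0$ is sufficiently small and $p=p(n)$ satisfies $p/n\to y$, then almost surely $s_p\le1-\delta(y)/2$ for all large $n$.*

Proposition 2.3 of [14] gives, for each $C>1/4$, a vector (2.1) that satisfies (2.2) and also satisfies (1.1) with $C$ multiplied by a universal constant. The two theorems therefore match up to a constant factor for small $y$. That example is not used in the proofs. The proof of Theorem 2.2 is independent of that of Theorem 2.1. Unlike the proof in [14], it needs neither the limiting spectral distribution nor its Stieltjes transform.

## 3 Proofs

Let $S=n^{-1}\mathbf X\mathbf X^\top$ and let $\lambda=s_p^2$ be its least eigenvalue. Since $\min\{\lambda,1\}\le\sqrt\lambda\le(1+\lambda)/2$, it suffices to prove that $\lambda\ge1-13\delta$ in Theorem 2.1 and that $\lambda\le1-\delta$ in Theorem 2.2.

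*Proof of Theorem 2.1.* For $a>0$, set

$$
\Delta(a)=\sup_{|v|=1}\mathbb E\min\{(X,v)^2,\ (X,v)^4/a\}.
$$

Using only isotropy, we show that with probability at least $1-e^{-p}$,

$$
\lambda\ge1-2\Delta(a)-5ay. \tag{3.1}
$$

Put $f(s)=\min\{s^2,1\}$ and $Y_k=X_k/\sqrt a$, and define

$$
D(u)=\frac na|u|^2-\sum_{k=1}^nf\big((Y_k,u)\big),\qquad u\in\mathbb R^p.
$$

*Step 1: a parallelogram inequality.* For all real $r$ and $s$,

$$
f(r+s)+f(r-s)\le2r^2+2f(s). \tag{3.2}
$$

Indeed, the left side is at most $(r+s)^2+(r-s)^2=2r^2+2s^2$, which settles the case $|s|\le1$. It is also at most $2$, which settles the case $|s|>1$.

Fix the sample, and let $v$ be an eigenvector of $S$ for $\lambda$ with $|v|=3/4$. Apply (3.2) with $r=(Y_k,v)$ and $s=(Y_k,w)$, and sum over $k$. As $|v+w|^2+|v-w|^2=2|v|^2+2|w|^2$, we obtain, for every $w\in\mathbb R^p$,

$$
Q:=\frac{9n}{16a}(1-\lambda)=\frac na\big(|v|^2-v^\top Sv\big)\le\frac{D(v+w)+D(v-w)}2-D(w). \tag{3.3}
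$$

*Step 2: averaging.* Let $B$ and $B'$ be the balls of radii $1$ and $1/4$ centred at the origin, and let $\operatorname{avg}$ denote the average with respect to Lebesgue measure. Averaging (3.3) over the symmetric set $B'$ gives

$$
Q\le\operatorname*{avg}_{u\in v+B'}\ \operatorname*{avg}_{w\in B'}\ \big(D(u)-D(w)\big).
$$

The ball $v+B'$ lies in $B$ and has $4^{-p}$ times its volume. By Jensen's inequality,

$$
e^Q\le4^p\operatorname*{avg}_{u\in B}\ \operatorname*{avg}_{w\in B'}\ e^{D(u)-D(w)}. \tag{3.4}
$$

The right side no longer involves the random vector $v$.

*Step 3: the expectation.* Put $h(s)=\min\{s^2,s^4\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $0\le f\le1$,

$$
e^{f(s)-f(r)}\le1+\big[f(s)+f(s)^2\big]-\big[f(r)-f(r)^2\big]\le1+\big[s^2+h(s)\big]-\big[r^2-h(r)\big].
$$

In the last step, $f(r)-f(r)^2=r^2-h(r)$ for all $r$. The brackets in $s$ are equal for $|s|\le1$, and they are $2$ and $2s^2$ otherwise.

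Fix $u\in B$ and $w\in B'$, and take $r=(Y_k,u)$ and $s=(Y_k,w)$. By isotropy, $\mathbb Er^2=|u|^2/a$ and $\mathbb Es^2=|w|^2/a$. Since $h(\theta x)\le\theta^2h(x)$ for $\theta\in[0,1]$,

$$
\mathbb Eh(r)+\mathbb Eh(s)\le(|u|^2+|w|^2)\frac{\Delta(a)}a\le\frac{17\Delta(a)}{16a}.
$$

Independence and $1+x\le e^x$ now give

$$
\mathbb Ee^{D(u)-D(w)}\le e^{n(|u|^2-|w|^2)/a}\left(1+\frac{|w|^2-|u|^2}a+\frac{17\Delta(a)}{16a}\right)^n\le\exp\frac{17n\Delta(a)}{16a}.
$$

By (3.4), Fubini's theorem and Markov's inequality, with probability at least $1-e^{-p}$ we have $Q\le 17n\Delta(a)/(16a)+p\log4+p$. Equivalently,

$$
1-\lambda\le\tfrac{17}9\Delta(a)+\tfrac{16}9(1+\log4)\,ay.
$$

The coefficients are less than $2$ and $5$, so (3.1) follows.

It remains to integrate the tail bound (1.1), which is done in the Appendix.

**Lemma 3.1.** *Under the assumptions of Theorem 2.1, $\Delta(\delta/y)\le4\delta$.*

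Taking $a=\delta/y$ in (3.1) yields $\lambda\ge1-8\delta-5\delta=1-13\delta$. $\square$

*Proof of Theorem 2.2.* Write $\zeta=\eta^2$. The following criterion is proved in the Appendix.

**Lemma 3.2.** *Let $X$ be given by (2.1), and let $p/n\to y\in(0,1)$. If $a>0$ satisfies*

$$
m:=\mathbb E\frac{\zeta^2}{a+\zeta}>ay,
$$

*then there is $c>0$ such that $\mathbb P(\lambda\ge1-ay)\le e^{-cn}$ for all large $n$.*

Take $a=\delta/y$ again. By the lemma and the Borel–Cantelli lemma, it is enough to check that $m>\delta$ for small $y$. As $y\to0$, both $a$ and $a\delta$ tend to infinity. By (2.2), there is $x_0>0$ such that $\mathbb P(\zeta>x)\ge C^{\alpha/2}x^{-1-\alpha/2}$ for $x\ge x_0$. We may assume that $a>x_0$.

Let $\alpha<2$. We use $\zeta^2/(a+\zeta)\ge\frac12\min\{\zeta,\zeta^2/a\}$ and the elementary integrals (4.1) and (4.2) below. Discarding the range $x<x_0$ costs $O(1/a)=o(\delta)$, so

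$$
m\ge\tfrac12(2+\alpha)\delta-o(\delta)>\delta
$$

for small $y$.

Let $\alpha=2$. The function $x^2/(a+x)$ is increasing on $[0,\infty)$, with derivative at least $(2x/a)(1+x/a)^{-2}\ge(2x/a)(1-2x/a)$. For small $y$ we have $C/a=\delta/L$ and $\log a^2=L+\log L$. Hence

$$
m\ge\frac{2C}a\int_{x_0}^a\Big(\frac1x-\frac2a\Big)dx\ge\frac\delta L\big(L+\log L-2\log x_0-4\big).
$$

This exceeds $\delta$ for small $y$, because $L\to\infty$. $\square$

## 4 Appendix

*Proof of Lemma 3.1.* For every random variable $U\ge0$,

$$
\mathbb E\min\{U,U^2/a\}=\frac2a\int_0^ax\,\mathbb P(U>x)\,dx+\int_a^\infty\mathbb P(U>x)\,dx. \tag{4.1}
$$

Take $a=\delta/y$ and $U=(X,v)^2$ with $|v|=1$. By (1.1), $\mathbb P(U>x)\le C^{\alpha/2}x^{-1-\alpha/2}$.

If $\alpha<2$, then (4.1) is at most

$$
\frac2a\int_0^a\frac{C^{\alpha/2}}{x^{\alpha/2}}\,dx+\int_a^\infty\frac{C^{\alpha/2}}{x^{1+\alpha/2}}\,dx=\frac{2+\alpha}{\alpha(1-\alpha/2)}\Big(\frac{Cy}\delta\Big)^{\alpha/2}=(2+\alpha)\delta, \tag{4.2}
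$$

by the definition of $\delta$.

If $\alpha=2$, then $a^2=CL/y>C$ and $C/a=\delta/L$. Using $\mathbb P(U>x)\le1$ for $x\le\sqrt C$, we bound (4.1) by

$$
\frac Ca\Big(2+\log\frac{a^2}C\Big)=\frac\delta L\Big(2+\log L+\log\frac1y\Big)\le\frac\delta L(1+2L)\le3\delta.
$$

Here we used $\log L\le L-1$, and $\log(1/y)\le L$, which holds because $C\ge1$. $\square$

*Proof of Lemma 3.2.* We use two textbook inequalities.

- **(a)** [12, Theorem 4.4.5] If a $p\times n$ matrix $A$ has independent centred entries bounded by $b$, then $\mathbb P\big(\|A\|>c_0b(\sqrt p+\sqrt n+t)\big)\le2e^{-t^2}$ for $t>0$, with an absolute constant $c_0$.
- **(b)** [6] If a function $N$ of $n$ independent arguments changes by at most 1 when one argument is changed, then $\mathbb P(N\le\mathbb EN-t)\le e^{-2t^2/n}$ for $t>0$.

Put $\ell=1-ay$ and $g=\zeta/(a+\zeta)\in[0,1]$. Then $m=\mathbb E\zeta g=\mathbb E(a+\zeta)g^2$, and $\ell\in(0,1)$ because $ay<m\le1$. By truncating, centring and normalising $z$, choose a bounded function $\tilde z$ of $z$ with $\mathbb E\tilde z=0$ and $\mathbb E\tilde z^2=1$, such that $\rho=\mathbb Ez\tilde z\in(0,1]$ satisfies $(2\rho^2-1)m>ay$.

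Write $X_k=\eta_k(z_{1k},\dots,z_{pk})^\top$, and define $g_k$ and $\tilde z_{ik}$ accordingly. Our test vectors are the columns of the $p\times p$ matrix $V$ given by

$$
V_{ii}=1,\qquad V_{ij}=-\frac1p\sum_{k=1}^ng_k\tilde z_{ik}\tilde z_{jk}\quad(i\ne j).
$$

The first column is $v=e_1-\sum_k\xi_k$, where the vectors $\xi_k=p^{-1}g_k\tilde z_{1k}(0,\tilde z_{2k},\dots,\tilde z_{pk})^\top$ are i.i.d., bounded, centred and orthogonal to $e_1$. Therefore

$$
\mathbb E|v|^2=1+n\,\mathbb E|\xi_1|^2\to1+\mathbb Eg^2/y.
$$

By symmetry in $k$, independence and isotropy,

$$
\mathbb Ev^\top Sv=\mathbb E(X_1,v)^2=\mathbb E(X_1,e_1-\xi_1)^2+(n-1)\mathbb E|\xi_1|^2.
$$

Here $(X_1,e_1-\xi_1)=\eta_1(z_{11}-g_1\tilde z_{11}R)$, where $R=p^{-1}\sum_{j\ge2}z_{j1}\tilde z_{j1}$ is independent of $(\eta_1,z_{11})$ and tends to $\rho$ in $L^2$. Thus

$$
\mathbb Ev^\top Sv\to1-2\rho^2m+\rho^2\,\mathbb E\zeta g^2+\mathbb Eg^2/y,
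$$

and so

$$
\lim_{n\to\infty}\mathbb Ev^\top(S-\ell I_p)v=ay-2\rho^2m+\mathbb E(a+\rho^2\zeta)g^2\le ay-(2\rho^2-1)m<0.
$$

The same computation applies to every column. Hence $\mathbb E\operatorname{tr}V^\top(S-\ell I_p)V\le-c_1p$ for some $c_1>0$ and all large $n$.

Let $N$ be the number of eigenvalues of $S$ that are less than $\ell$, and let $P$ be the corresponding spectral projection. Since $S-\ell I_p\succeq-P$ and $N\le p$,

$$
c_1p\le\mathbb E\operatorname{tr}V^\top PV\le\mathbb E\big(N\|V\|^2\big)\le\big(p\,\mathbb EN\cdot\mathbb E\|V\|^4\big)^{1/2}.
$$

With $A=(\tilde z_{ik})$ and $G=p^{-1}A\operatorname{diag}(g_1,\dots,g_n)A^\top$, the matrix $I_p-V$ is the off-diagonal part of $G$. So $\|V\|\le1+2\|A\|^2/p$, and (a) gives $\mathbb E\|V\|^4=O(1)$. It follows that $\mathbb EN\ge c_2n$ for some $c_2>0$ and all large $n$.

We finish with the standard concentration argument for eigenvalue counts (cf. [4]). By interlacing, adding one term $X_kX_k^\top/n$ to the sum of the others lowers the count by 0 or 1. Changing one column of $\mathbf X$ therefore changes $N$ by at most 1, and (b) yields

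$$
\mathbb P(\lambda\ge\ell)=\mathbb P(N=0)\le e^{-2c_2^2n}.\qquad\square
$$
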